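\documentclass[peerreview,11pt]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathbb{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Permutation Codes of Growing Cayley Distance\\ Beyond the Gilbert--Varshamov Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two permutations of $n$ symbols are at Cayley distance $d$ if $d$ transpositions, and no fewer, turn one into the other. Write $C(n,d)$ for the largest size of a permutation code with Cayley distance at least $d$, and $V(n,d)$ for the size of a ball of radius $d$. The Gilbert--Varshamov bound reads $C(n,d+1)\ge n!/V(n,d)$, and Nguyen improved it by a factor of order $\log n$ for fixed $d$. We allow $d$ to grow and prove that, as $n\to\infty$,
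\[
C(n,d+1)\ge(1-o(1))\,\frac{n!\,\log V(n,d)}{V(n,d)}\qquad\text{uniformly for }1\le d\le n-40\log n .
\]
For $d\sim\delta n$ with $0<\delta<1$, the gain is $(\delta-o(1))\,n\log n$. We also show that $C(n,n-k_0)\ge n^{5/4}$ for an absolute constant $k_0$ and all large $n$, where the Gilbert--Varshamov bound is $1+o(1)$. For large $n$ and $n-40\log n<d<n-k_0$ we gain a factor $n^{1/70}$. The proofs use graph theory, an estimate for the intersection of two Cayley balls, and affine maps over prime fields.
\end{abstract}

\section{Introduction}

Permutation codes go back to Slepian~\cite{slepian}, and much of the recent interest in them comes from rank modulation for flash memories~\cite{jmsb}. When errors swap two symbols, the natural distance is the Cayley metric, which counts transpositions. If only neighbouring symbols can be swapped, it is the Kendall $\tau$-metric.

This paper concerns $C(n,d)$, the largest size of a code of length $n$ and Cayley distance at least $d$. Nguyen~\cite{nguyen} proved that $C(n,d+1)\ge\Omega_d(n!\log n/n^{2d})$, which exceeds the Gilbert--Varshamov (GV) bound by a factor of order $\log n$ when $d$ is fixed. The same paper obtains this gain in the Kendall $\tau$-metric as well. For fixed $d$, algebraic constructions do better in both metrics. The Kendall codes of Barg and Mazumdar~\cite{bm} come within a constant factor of the sphere-packing bound. The Hamming-metric codes of Jin~\cite{jin} (see also~\cite{mn}) give $C(n,d+1)\ge\Omega_d(n!/n^{2d-1})$.

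The situation changes once $d$ grows. The estimates in~\cite{nguyen} are not uniform in $d$, and the bound obtained from~\cite{jin} falls below the GV bound as soon as $d$ exceeds $(1+o(1))\log n/\log\log n$. For larger $d$ we know of no published improvement of the GV bound in the Cayley metric, apart from the parity argument for odd $d$ in Remark~\ref{rem:parity}. Upper bounds and small cases are treated in~\cite{abiad}.

We improve the GV bound by an unbounded factor at every distance from $2$ up to $n-k_0$, where $k_0$ is an absolute constant. The closest earlier results are for the Hamming metric. Following Jiang and Vardy~\cite{jv}, Gao, Yang and Ge~\cite{gyg} gained a factor $\log n$ for permutation codes of fixed distance. Tait, Vardy and Verstra\"ete~\cite{tvv} gained a factor $n$ at fixed relative distance below $1/2$; see also Kim, Liu and Tran~\cite{klt}, who work with intersections of balls. We follow this line, but replace the count of triangles by the codegree theorem that Campos, Jenssen, Michelen and Sahasrabudhe~\cite{cjms} developed for sphere packing. The main new ingredient is a bound on the intersection of two Cayley balls that remains effective for radii as large as $n-O(\log n)$. At distance $n-O(1)$ we use an algebraic construction instead.

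Section~\ref{sec:results} fixes the notation and states the theorems. Section~\ref{sec:graph} contains the graph-theoretic tool and the estimate for intersections of balls. The theorems are proved in Section~\ref{sec:proofs}.

\section{Basic Notation and Statement of Results}\label{sec:results}

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $H_n=1+\frac12+\dots+\frac1n$. The symmetric group on $[n]$ is $\cS_n$, and products are composed from right to left. We write $c(\pi)$ for the number of cycles of $\pi$, fixed points included, and $|\pi|$ for the least number of transpositions with product $\pi$. Cayley's formula~\cite[p.~118]{diaconis} says that $|\pi|=n-c(\pi)$. The Cayley distance is $d_C(\sigma,\tau)=|\tau^{-1}\sigma|$.

Let $\cB_d(\sigma)$ be the closed ball of radius $d$ about $\sigma$. Its size $V(n,d)$ is the number of permutations with at least $n-d$ cycles. We use the classical identity
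\begin{equation}\label{eq:Z}
Z_n(\theta):=\sum_{\pi\in\cS_n}\theta^{c(\pi)}=\theta(\theta+1)\cdots(\theta+n-1).
\end{equation}
By~\eqref{eq:Z}, the number of $\pi$ with $|\pi|=j$ is the $j$th elementary symmetric function of $1,\dots,n-1$. This is at least $(n-1)\cdots(n-j)\ge((n-1)!)^{j/(n-1)}$, at most $(n^2/2)^j/j!$, and at most $\binom nj n^j$. Hence, for $n\ge4$ and $1\le d<n$,
\begin{equation}\label{eq:vol}
\Big(\frac{n-1}{e}\Big)^{d}\le V(n,d)\le\min\Big\{\frac{2n^{2d}}{2^d\,d!},\ 2^nn^d\Big\}.
\end{equation}
In particular, $d(\log n-2)\le\log V(n,d)\le2d\log n$.

The GV bound is $C(n,d+1)\ge n!/V(n,d)$. For small $d$ the following known bound is stronger. We include a short proof.

\begin{proposition}[\cite{jin,mn}]\label{prop:jin}
For $1\le d<n$ we have $C(n,d+1)\ge n!/(2n)^{2d-1}$.
\end{proposition}
\begin{IEEEproof}
Take a prime $n<p\le2n$, and classify permutations by the residues $\sum_i\pi(i)\,i^j\bmod p$ for $1\le j\le2d-1$. If $\pi\ne\sigma$ lie in one class, then $\sum_i(\pi(i)-\sigma(i))\,i^j\equiv0$ for $0\le j\le 2d-1$. Vandermonde matrices are nonsingular, so $\pi$ and $\sigma$ differ in more than $2d$ positions. Thus $d_C(\pi,\sigma)>d$, and the largest class is the required code.
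\end{IEEEproof}

By~\eqref{eq:vol}, even $n!/n^{2d-1}$ is smaller than the GV bound once $2^dd!>2n$. Our first result covers almost the whole range of $d$.

\begin{theorem}\label{thm:main}
As $n\to\infty$, uniformly for $1\le d\le n-40\log n$,
\[
C(n,d+1)\ge(1-o(1))\,\frac{n!\,\log V(n,d)}{V(n,d)} .
\]
\end{theorem}

The gain over the GV bound is thus at least $(1-o(1))\,d\log n$. For $d\sim\delta n$ with $0<\delta<1$ it is $(\delta-o(1))\,n\log n$. For $d=n-\lceil K\log n\rceil$ with fixed $K\ge40$, the GV bound equals $n^{K\log K-K+1+o(1)}$ by Lemma~\ref{lem:tilt} below, and Theorem~\ref{thm:main} raises this exponent by one.

When $n-d$ is bounded, almost every permutation has at least $n-d$ cycles, so the GV bound is $1+o(1)$. Here the gain is larger than $\log V(n,d)\sim n\log n$ by a power of $n$.

\begin{theorem}\label{thm:top}
There is an absolute constant $k_0$ such that $C(n,n-k_0)\ge n^{5/4}$ for all sufficiently large $n$. Moreover, $C(p,p-3)\ge p^{5/4}$ for infinitely many primes $p$.
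\end{theorem}

The number $3$ cannot be lowered, because $C(p,p-2)=2p$ for every odd prime $p$ (Remark~\ref{rem:sharp}). The last theorem covers the distances between those of Theorems~\ref{thm:main} and~\ref{thm:top}, with a smaller gain.

\begin{theorem}\label{thm:mid}
Let $k_0$ be as in Theorem~\ref{thm:top}. If $n$ is sufficiently large and $n-40\log n<d<n-k_0$, then
\[
C(n,d+1)\ge n^{1/70}\,\frac{n!}{V(n,d)} .
\]
\end{theorem}

\begin{remark}\label{rem:parity}
Permutations of equal sign are at even distance. Hence $C(n,d+1)\ge C(n,d)/2$ for odd $d$, and one may use the GV bound for radius $d-1$ at the cost of a factor $2$. Theorems~\ref{thm:main} and~\ref{thm:mid}, applied with $d-1$ in their respective ranges, improve that bound as well.
\end{remark}

\section{Graph Theory Perspective}\label{sec:graph}

\subsection{Independence number of a graph with small codegrees}

We write $\alpha(G)$ for the independence number of a graph $G$. The \emph{codegree} of two distinct vertices is the number of their common neighbours. The argument of~\cite{nguyen} rests on the theorem of Ajtai, Koml\'os and Szemer\'edi~\cite{aks} for graphs with few triangles. We use the following theorem in its place.

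\begin{lemma}[{\cite[Theorem 1.3]{cjms}}]\label{lem:cjms}
Let $G$ be a graph on $N$ vertices with all degrees at most $\Delta$ and all codegrees at most $2^{-7}\Delta(\log\Delta)^{-7}$. Then $\alpha(G)\ge(1-o(1))N\log\Delta/\Delta$, where $o(1)\to0$ as $\Delta\to\infty$.
\end{lemma}

In our graph, nearby permutations can have large codegree. We remove such pairs by random sampling, as is done for Euclidean balls in~\cite[Lemma 2.1]{cjms}.

\begin{lemma}\label{lem:sparse}
Let $G$ be a graph on $N$ vertices with all degrees at most $D$, and let $3\le L\le D$. Put $\eta=2^{-10}(\log L)^{-7}$. Suppose that every vertex has codegree greater than $\eta D$ with at most $D/(L\log L)$ other vertices. Then
\[
\alpha(G)\ge(1-o(1))\,\frac{N\log L}{D},
\]
where $o(1)\to0$ as $L\to\infty$.
\end{lemma}
\begin{IEEEproof}
Let $W$ contain each vertex independently with probability $q=L/D$. Put $\Delta=L+L^{2/3}$ and $h=\lceil6\eta L\rceil$. Fix a vertex $u$, and let $m_v$ be the codegree of $u$ and $v\neq u$ in $G$. Call $u$ \emph{bad} if one of the following holds:
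\begin{enumerate}
\item[(a)] some $v\in W\setminus\{u\}$ has $m_v>\eta D$;
\item[(b)] $u$ has more than $\Delta$ neighbours in $W$;
\item[(c)] some $v\in W\setminus\{u\}$ with $m_v\le\eta D$ shares more than $h$ neighbours in $W$ with $u$.
\end{enumerate}
These events are independent of the event $u\in W$. Event (a) has probability at most $1/\log L$. Event (b) has probability at most $L^{-1/3}$ by Chebyshev's inequality. Since $\sum_vm_v\le D^2$, the probability of (c) is at most
\[
\sum_{v:\,m_v\le\eta D}q\,\frac{(m_vq)^{h+1}}{(h+1)!}
\le q^2D^2\,\frac{(\eta L)^h}{h!}
\le L^2\Big(\frac{e\eta L}{h}\Big)^h\le L^22^{-h}=o(1).
\]
So for some choice of $W$, at least $(1-o(1))qN$ of its vertices are not bad. They induce a graph with degrees at most $\Delta$ and codegrees at most $h$. For large $L$ we have $h\le7\eta L\le2^{-7}\Delta(\log\Delta)^{-7}$. Lemma~\ref{lem:cjms} now gives an independent set of size at least $(1-o(1))qN\log\Delta/\Delta=(1-o(1))N\log L/D$.
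\end{IEEEproof}

\subsection{Intersections of balls in the Cayley metric}

We compare a ball with the Ewens distribution~\cite{ewens}, which gives $\pi$ probability $\theta^{c(\pi)}/Z_n(\theta)$.

\begin{lemma}\label{lem:tilt}
Let $d\ge1$ and $k=n-d\ge H_n$. There is a real number $\theta\ge k/H_n$ such that
\begin{equation}\label{eq:tilt}
V(n,d)\le\theta^{-k}Z_n(\theta)\le7\sqrt{\min\{d,k\}}\;V(n,d).
\end{equation}
Moreover, if $k=(K+o(1))\log n$ for a fixed $K>1$, then $n!/V(n,d)=n^{K\log K-K+1+o(1)}$.
\end{lemma}
\begin{IEEEproof}
By~\eqref{eq:Z}, under the Ewens distribution $c(\pi)$ has the law of a sum of independent Bernoulli variables with means $\theta/(\theta+i)$, $0\le i<n$. Its mean $\mu(\theta)$ is continuous and increasing, equals $H_n$ at $\theta=1$, and tends to $n$. Choose $\theta\ge1$ with $\mu(\theta)=k$. Since $\mu(\theta)\le\theta H_n$, we have $\theta\ge k/H_n$. The first inequality in~\eqref{eq:tilt} holds because $\theta\ge1$.

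The variance of $c(\pi)$ is at most $s=\min\{d,k\}$. So $|c(\pi)-k|<2\sqrt s$ with probability at least $3/4$, and this range contains at most $5\sqrt s$ integers. By Darroch's theorem~\cite{darroch}, if a sum of independent Bernoulli variables has an integer mean, then the mean is a most likely value. Therefore
\[
\frac{V(n,d)\,\theta^k}{Z_n(\theta)}\ge\Pr\big(c(\pi)=k\big)\ge\frac{3}{20\sqrt s}\ge\frac1{7\sqrt s},
\]
which is the second inequality.

For fixed $\theta$ we have $\mu(\theta)=\theta\log n+O(1)$. By monotonicity, $k=(K+o(1))\log n$ forces $\theta=K+o(1)$. Then $Z_n(\theta)/n!=n^{K-1+o(1)}$ and $\theta^k=n^{K\log K+o(1)}$, and the last claim follows from~\eqref{eq:tilt}.
\end{IEEEproof}

The key step bounds the overlap between the Ewens distribution and a translate of it. Fix $\theta\ge1$. For a permutation $\rho$ of a set $X$ with $m\ge1$ elements, define
\[
A(\rho)=\frac1{Z_m(\theta)}\sum_{\pi}\theta^{(c(\pi)+c(\rho\pi))/2},
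\]
where $\pi$ runs over the permutations of $X$.

\begin{lemma}\label{lem:overlap}
For every $\theta\ge1$ and every $\rho$,
\[
A(\rho)\le\Big(1+\frac{2|\rho|}{\theta+3}\Big)^{-(\sqrt\theta-1)^2/4}.
\]
\end{lemma}
\begin{IEEEproof}
Put $t=\sqrt\theta$, $\beta=(t-1)^2$ and $g(w)=(1+2w/(\theta+3))^{-\beta/4}$. The function $g$ is nonincreasing for $w\ge0$. We prove $A(\rho)\le g(|\rho|)$ by induction on $m$. For $m=1$ both sides equal $1$.

Let $m\ge2$ and $x\in X$. We identify the permutations that fix $x$ with the permutations of $X\setminus\{x\}$, and write $c'$ for the number of cycles on $X\setminus\{x\}$. This identification does not change $|\cdot|$. With the convention that $(x\;x)$ is the identity, each $\pi$ is uniquely of the form $(x\;y)\,\pi'$, where $y\in X$ and $\pi'$ fixes $x$. In this form,
\[
c(\pi)=c'(\pi')+\one[y=x].
\]
The permutation $\rho_y=(x\;\rho(y))\,\rho\,(x\;y)$ fixes $x$, and $\rho\pi=(x\;\rho(y))\,\rho_y\pi'$. Hence
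\[
c(\rho\pi)=c'(\rho_y\pi')+\one[\rho(y)=x].
\]
Since $Z_m(\theta)=(\theta+m-1)Z_{m-1}(\theta)$, summing over $\pi'$ gives
\begin{equation}\label{eq:rec}
A(\rho)=\frac1{\theta+m-1}\sum_{y\in X}t^{\one[y=x]+\one[\rho(y)=x]}\,A(\rho_y),
\end{equation}
where $A(\rho_y)$ is computed on $X\setminus\{x\}$. We are free to choose $x$.

Suppose first that $\rho$ has a fixed point, and take it as $x$. Then $\rho\,(x\;y)=(x\;\rho(y))\,\rho$, so $\rho_y=\rho$ for every $y$. The powers of $t$ in~\eqref{eq:rec} add up to $\theta+m-1$. The claim follows from the induction hypothesis.

Suppose now that $\rho$ has no fixed point. Then $w=|\rho|$ satisfies $m\le2w$. For any $x$, the powers of $t$ in~\eqref{eq:rec} add up to $m-2+2t=\theta+m-1-\beta$. Each $\rho_y$ is obtained from $\rho$ by at most two transpositions, so $|\rho_y|\ge w':=\max\{w-2,0\}$. By induction,
\[
A(\rho)\le\Big(1-\frac{\beta}{\theta+m-1}\Big)g(w')\le\exp\Big(-\frac{\beta}{\theta+2w-1}\Big)g(w').
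\]
This is at most $g(w)$, because
\[
\log\frac{g(w')}{g(w)}\le\frac\beta4\log\frac{\theta+2w+3}{\theta+2w-1}\le\frac{\beta}{\theta+2w-1}.
\]
The induction is complete.
\end{IEEEproof}

\begin{proposition}\label{prop:inter}
Let $d\ge1$, $k=n-d$ and $1\le\kappa\le k/H_n$. If $\sigma,\tau\in\cS_n$ satisfy $d_C(\sigma,\tau)\ge r\ge0$, then
\[
\frac{|\cB_d(\sigma)\cap\cB_d(\tau)|}{V(n,d)}\le7\sqrt{\min\{d,k\}}\,\Big(1+\frac{2r}{\kappa+3}\Big)^{-(\sqrt\kappa-1)^2/4}.
\]
\end{proposition}
\begin{IEEEproof}
Put $\rho=\tau^{-1}\sigma$, and take $\theta\ge\kappa$ from Lemma~\ref{lem:tilt}. A permutation $\sigma\pi$ lies in both balls exactly when $c(\pi)\ge k$ and $c(\rho\pi)\ge k$. The number of such $\pi$ is at most $\theta^{-k}Z_n(\theta)A(\rho)$. By~\eqref{eq:tilt} and Lemma~\ref{lem:overlap}, the claim holds with $\theta$ in place of $\kappa$. We may lower $\theta$ to $\kappa$, since
\[
(\sqrt\theta-1)^2\log\Big(1+\frac{2r}{\theta+3}\Big)
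=\frac{(\sqrt\theta-1)^2}{\theta+3}\cdot(\theta+3)\log\Big(1+\frac{2r}{\theta+3}\Big)
\]
is a product of two nonnegative, nondecreasing functions of $\theta\ge1$.
\end{IEEEproof}

\section{Proof of Theorems~\ref{thm:main}, \ref{thm:top} and~\ref{thm:mid}}\label{sec:proofs}

As in~\cite{nguyen}, let $\cG_{n,d}$ be the graph on $\cS_n$ that joins distinct permutations at Cayley distance at most $d$. Then $C(n,d+1)=\alpha(\cG_{n,d})$. Throughout this section $V=V(n,d)$ and $k=n-d$. All degrees in $\cG_{n,d}$ are less than $V$, and the codegree of $\sigma$ and $\tau$ is at most $|\cB_d(\sigma)\cap\cB_d(\tau)|$.

\subsection{Proof of Theorem~\ref{thm:main}}

Suppose first that $d\le\sqrt{\log n}$. Counting products of $d$ disjoint transpositions gives $V\ge(n-2d)^{2d}/(2^dd!)=n^{2d-o(1)}$. Also $(2n)^{2d-1}=n^{2d-1+o(1)}$. So Proposition~\ref{prop:jin} gives $C(n,d+1)\ge n^{1-o(1)}\,n!/V$, which suffices because $\log V\le2d\log n$.

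Now let $d>\sqrt{\log n}$, so that $d\to\infty$ with $n$. We apply Lemma~\ref{lem:sparse} to $\cG_{n,d}$ with
\[
D=V,\qquad L=Vn^{-2r-2},\qquad\text{where }r=\lceil d/\log d\rceil .
\]
Since $r=o(d)$ and $\log V\ge d(\log n-2)$, we have $\log L=(1-o(1))\log V\to\infty$. The number of permutations at distance less than $r$ from a given one is at most $n^{2r}$. This is at most $V/(L\log L)$, because $\log L\le n^2$. It therefore remains to show that, for large $n$,
\begin{equation}\label{eq:goal}
\frac{|\cB_d(\sigma)\cap\cB_d(\tau)|}{V}\le2^{-10}(\log V)^{-7}\qquad\text{whenever }d_C(\sigma,\tau)\ge r .
\end{equation}

If $k\ge n^{1/10}$, use Proposition~\ref{prop:inter} with $\kappa=121$. The left side of~\eqref{eq:goal} is at most $7\sqrt d\,(r/62)^{-25}=d^{-24.5+o(1)}$. On the other hand, $(\log V)^7\le(2d\log n)^7\le2^7d^{21}$. So~\eqref{eq:goal} holds.

If $40\log n\le k<n^{1/10}$, then $r=n^{1-o(1)}$, and for large $n$ we may take $\kappa=39.9$. For this value $(\sqrt\kappa-1)^2/4>7.06$. The left side of~\eqref{eq:goal} is at most $n^{0.05-7.06+o(1)}=n^{-7.01+o(1)}$, while $(\log V)^7\le(n\log n)^7$. So~\eqref{eq:goal} holds again.

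Lemma~\ref{lem:sparse} gives $\alpha(\cG_{n,d})\ge(1-o(1))\,n!\log V/V$, and all the error terms are uniform in $d$. This proves Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:top}}

We use three published results.
\begin{enumerate}
\item[(i)] There is a constant $\gamma>1/4$ with the following property. Call a prime $p\ge5$ \emph{good} if every prime factor of $(p-1)/2$ is at least $p^\gamma$. Then there are $\Omega(x/\log^2x)$ good primes up to $x$, for all large $x$. This follows from Heath-Brown~\cite[Lemma 1]{hb}, applied to the primes $p\equiv3\pmod{16}$.
\item[(ii)] Let $Q$ be a set of primes between $5$ and $x$. If four residue classes are removed modulo each $\ell\in Q$, then $O\big(x\prod_{\ell\in Q}(1-4/\ell)\big)$ integers of $[x]$ remain, with an absolute implied constant. This is the upper bound sieve~\cite[Theorem 2.2]{hr}.
\item[(iii)] For every $\delta>0$ there is an integer $h$ with the following property. If $N$ is large, $S\subseteq[N]$ and $|S|\ge\delta N$, then for some $l\le h$ the sums of $l$ elements of $S$, with repetition allowed, contain an $N$-term arithmetic progression of difference between $1$ and $h$. This is due to S\'ark\"ozy~\cite{sarkozy}.
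\end{enumerate}

The next lemma, together with (i), proves the second statement of the theorem.

\begin{lemma}\label{lem:affine}
If $p$ is a good prime, then $C(p,p-3)\ge p^{1+\gamma}$.
\end{lemma}
\begin{IEEEproof}
Let $\ell\ge p^\gamma$ be the least prime factor of $(p-1)/2$, and let $a\in\mathbb F_p^*$ have order $(p-1)/2$. Consider the $p\ell$ permutations
\[
z\mapsto a^iz+b\qquad(0\le i<\ell,\ b\in\mathbb F_p).
\]
The quotient of two distinct maps with the same $i$ is a nonzero translation, which has one cycle. For $i\ne i'$ the quotient is an affine map with multiplier $a^{i-i'}$. Since $0<|i-i'|<\ell$, this multiplier has order $(p-1)/2$. The quotient therefore has one fixed point and two further cycles.
\end{IEEEproof}

To reach all lengths we write $n$ as a sum of large good primes, following Schnirelmann's argument for sums of primes.

\begin{lemma}\label{lem:sum}
There is an absolute constant $h_0$ such that every large $n$ can be written as $n=p_1+\dots+p_s+f$, where $1\le s\le h_0$, $0\le f\le h_0$, and each $p_i$ is a good prime with $p_i\ge n/\log^4n$.
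\end{lemma}
\begin{IEEEproof}
For a large integer $x$, let $P$ be the set of good primes between $x/\log^3x$ and $x$. By (i), $|P|=\Omega(x/\log^2x)$. Let $R(m)$ be the number of $p\in P$ with $m-p\in P$.

A prime $\ell$ with $5\le\ell\le x^{1/5}$ divides neither $p$ nor $p-1$ when $p\in P$. So each $p$ counted by $R(m)$ avoids the classes $0,1,m,m-1$ modulo $\ell$. These four classes are distinct unless $\ell$ divides $m(m-1)(m-2)$. Put $\psi(m)=\prod_{\ell\mid m}(1-1/\ell)^{-1}$. By (ii) and Mertens' theorem, for $m\ge3$,
\[
R(m)=O\Big(\frac{x}{\log^4x}\,\big(\psi(m)\psi(m-1)\psi(m-2)\big)^4\Big).
\]
We have $\psi(m)^{24}=\prod_{\ell\mid m}(1+b_\ell)$ with $0\le b_\ell=O(1/\ell)$. Expanding the product shows that $\sum_{m\le2x}\psi(m)^{24}\le2x\prod_\ell(1+b_\ell/\ell)=O(x)$. The inequality of arithmetic and geometric means then gives $\sum_mR(m)^2=O(x^3/\log^8x)$. By the Cauchy--Schwarz inequality, the set $S=P+P\subseteq[2x]$ satisfies
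\[
|S|\ge\frac{|P|^4}{\sum_mR(m)^2}\ge2\delta x
\]
for an absolute constant $\delta>0$.

Take $h$ from (iii) for this $\delta$, and set $x=\lfloor n/(2h)\rfloor$ and $N=2x$. We obtain a progression $a,a+q,\dots,a+(N-1)q$ with $1\le q\le h$, whose terms are sums of at most $h$ elements of $S$. In particular $a\le hN\le n$. Let $u=\max S$, so that $\delta N\le u\le N$, and let $j=\lfloor(n-a)/u\rfloor=O(1)$. Then $a\le n-ju\le a+N-1$. So $n-ju$ exceeds a term of the progression by some $f$ with $0\le f<q$. Thus $n-f$ is a sum of at most $2(h+j)$ elements of $P$, and each of these is at least $x/\log^3x\ge n/\log^4n$.
\end{IEEEproof}

Now split $[n]$ into parts of sizes $p_1,\dots,p_s$ and $f$ further points, as in Lemma~\ref{lem:sum}. Since $\gamma>1/4$, for large $n$ Lemma~\ref{lem:affine} gives a code with $M=\lceil n^{5/4}\rceil$ words on each part. For $1\le j\le M$, let $\sigma_j$ act on each part as the $j$th word of its code, and fix the other $f$ points. For $j\ne j'$ the permutation $\sigma_j^{-1}\sigma_{j'}$ has at most $3s+f\le4h_0$ cycles. This proves Theorem~\ref{thm:top} with $k_0=4h_0$.

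\subsection{Proof of Theorem~\ref{thm:mid}}

Here $k_0<k<40\log n$. Suppose first that $k\le e\log n$. Lemma~\ref{lem:tilt} with $K=e$ gives
\[
\frac{n!}{V}\le\frac{n!}{V(n,n-\lceil e\log n\rceil)}=n^{1+o(1)} .
\]
Since $d+1\le n-k_0$, Theorem~\ref{thm:top} gives $C(n,d+1)\ge n^{5/4}$, which is enough.

Suppose now that $k>e\log n$. Put $r=\lceil n/\log n\rceil$ and $L=\exp(2n^{1/70})$. For large $n$ we may use Proposition~\ref{prop:inter} with $\kappa=2.7$, for which $(\sqrt\kappa-1)^2/4>0.103$. Two permutations at distance at least $r$ then have codegree at most
\[
n^{-0.103+o(1)}\,V\le2^{-17}n^{-1/10}\,V=2^{-10}(\log L)^{-7}\,V .
\]
At most $n^{2r}=e^{O(n)}$ permutations lie at distance less than $r$ from a given one. This is less than $V/(L\log L)$, because $\log V\sim n\log n$. Lemma~\ref{lem:sparse} with $D=V$ gives $C(n,d+1)\ge(2-o(1))\,n^{1/70}\,n!/V$. This proves Theorem~\ref{thm:mid}.

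\begin{remark}\label{rem:sharp}
For odd $n\ge3$ we have $C(n,n-2)\le2n$. Indeed, two codewords of equal sign are at even distance, hence at distance $n-1$. They therefore differ in every position, so there are at most $n$ codewords of each sign. Equality holds for every odd prime $p$: take the maps $z\mapsto z+b$ and $z\mapsto az+b$, where $b\in\mathbb F_p$ and $a$ is a fixed primitive root. The case $p=5$ appears in~\cite{abiad}.
\end{remark}

\begin{remark}
We have not optimized the constants $40$, $5/4$ and $1/70$. For instance, if $p$ and $(p-1)/2$ are both prime, the proof of Lemma~\ref{lem:affine} gives $C(p,p-3)\ge p(p-1)/2$. For fixed $d$, our results do not improve on Proposition~\ref{prop:jin}.
\end{remark}

\end{document}
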